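\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Contest via a Supporting Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the existence and uniqueness theorem of Nutz and Zhang for a contest in which a continuum of players stop absorbed Brownian motions and are paid by rank. As in their theorem, the reward is nonconstant, decreasing, right-continuous and continuous at the last rank, and the drift lies below an explicit threshold. In natural scale, the payoff against any equilibrium is dominated by a line. Evaluating this bound along the quantile function and integrating once identifies the equilibrium, with no prior analysis of its atoms or its support. For decreasing, right-continuous rewards that are not almost everywhere constant, the same argument determines all equilibria at every drift.
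\end{abstract}

\section{Introduction}

We revisit the mean field contest of Nutz and Zhang~\cite{NZ}. Each of a continuum of players watches her own Brownian motion with drift, absorbed at zero, and decides when to stop it. Her reward depends on how the stopped value ranks in the population. The main theorem of~\cite{NZ} concerns nonconstant, decreasing, right-continuous rewards that are continuous at the last rank. It states that for drift below a threshold, exactly one stopping distribution is an equilibrium, and it gives formulas for this distribution and the value function. We prove the theorem under the same hypotheses, using only optional sampling and elementary properties of quantile functions. The results of~\cite{NZ} on reward design and on the $n$-player approximation are not revisited.

The contest goes back to Seel and Strack~\cite{SS}, who considered $n$ players and a single prize. General prizes for $n$ players are treated in~\cite{NZb}, by reduction to the static game of Fang and Noe~\cite{FN} where players choose distributions under a constraint on the mean. In such games it is a familiar principle that the equilibrium payoff lies below an affine function and touches it where the players put their mass. Versions of this principle appear in Myerson~\cite{Myerson} and in~\cite{FN}, and it underlies the Lagrangian method of Feng and Hobson~\cite{FHa,FHb}. For a continuum of agents who gamble for status, Ray and Robson~\cite{RR} use the related fact that the equilibrium payoff is concave. A usual first step, taken for instance in~\cite{FHb,RR}, is to exclude atoms at positive levels. That step is unavailable here, since the equilibrium has an atom for each flat piece of the reward.

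\paragraph{The Uniqueness Argument.}
The proof in~\cite{NZ}, the only earlier one that we know for the mean field theorem, rests on six lemmas. Three of them perturb a putative equilibrium to locate its atoms and gaps. The other three study a minimization problem for concave envelopes and determine where the payoff meets an affine majorant. The distribution is then reassembled from these pieces.

We keep the affine majorant but do not study its contact set. Let $g(y)$ be the reward for beating a fraction $y$ of the population, normalized so that $g(0)=0$ and $\int_0^1g=1$. Let $q$ be the quantile function of an equilibrium, in the scale where the state is a local martingale started at~$1$. No exit time from an interval earns more than~$1$, and this places the payoff below a line $w\mapsto 1-c+cw$ with $c\in[0,1]$. Stopping just above $q(y)$ earns at least $g(y)$, whatever ties there may be at $q(y)$. Thus
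\[
  g(y)\le 1-c+c\,q(y),\qquad 0<y<1.
\]
The left side has integral~$1$ and the right side has integral at most~$1$, so the two agree almost everywhere. Now $g(0+)=0$ forces $c=1$, and hence $q=g$ almost everywhere. Both the supporting line and the device of overbidding a tie are standard. The simplification comes from combining them into one inequality that holds at every quantile and can be integrated. Our proof of existence is essentially the verification argument of~\cite{NZ}.

\paragraph{General Rewards and Drifts.}
The inequality above needs neither continuity of the reward nor a bound on the drift. In Section~\ref{se:general} we use it for decreasing rewards that are not almost everywhere constant. If such a reward is right-continuous, we list all its equilibria. If right-continuity fails at an interior rank, there are none. These statements complement Remarks~2.4 and~3.4 of~\cite{NZ}.

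\section{Mean Field Equilibrium}\label{se:model}

We recall the model in the notation of~\cite{NZ}. Monotonicity is meant in the weak sense, a distribution is identified with its cdf, and $U$ denotes a uniform random variable on $(0,1)$. A \emph{reward function} is a decreasing, right-continuous map $R:[0,1]\to\R_+$ with $R(0)>R(1-)=R(1)$. We write
\[
  g(y)=R(1-y),\qquad \bar R=\int_0^1R(r)\,dr.
\]
Then $g$ is increasing and left-continuous, $g(0+)=g(0)$, and $R(1)<\bar R<R(0)$.

Fix $x_0,\sigma>0$ and $\mu\in\R$. The state of a representative player is $X_t=x_0+\mu t+\sigma W_t$, absorbed at~$0$, where $W$ is a Brownian motion. All stopping times are a.s.\ finite and may use randomization independent of~$W$. A distribution on $\R_+=[0,\infty)$ is \emph{feasible} if it is the law of $X_\tau$ for such a time~$\tau$, and $\cF$ is the set of feasible distributions. When the population is distributed according to~$F$, stopping at~$x$ pays
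\begin{equation}\label{eq:xi}
  \xi^F(x)=
  \begin{cases}
    g(F(x)), & F(x-)=F(x),\\[1mm]
    \dfrac{1}{F(x)-F(x-)}\displaystyle\int_{F(x-)}^{F(x)}g(y)\,dy, & F(x-)<F(x),
  \end{cases}
\end{equation}
where $F(0-)=0$. The second line expresses that ties are broken at random. An \emph{equilibrium} is a distribution $F\in\cF$ with $\int\xi^F\,dG\le\int\xi^F\,dF$ for all $G\in\cF$. Its \emph{value function} is $u(x)=\sup_\tau E_x[\xi^F(X_\tau)]$, where $E_x$ indicates that $X$ starts at~$x$.

The scale function of $X$, normalized by $h(0)=0$ and $h(x_0)=1$, is
\[
  h(x)=\frac{1-e^{-2\mu x/\sigma^2}}{1-e^{-2\mu x_0/\sigma^2}}\quad\text{if }\mu\neq0,
  \qquad h(x)=\frac{x}{x_0}\quad\text{if }\mu=0.
\]
It is an increasing homeomorphism of $\R_+$ onto $[0,h(\infty))$, where $h(\infty)=\infty$ for $\mu\le0$ and $h(\infty)=(1-e^{-2\mu x_0/\sigma^2})^{-1}$ for $\mu>0$. The next lemma is classical. Part~(c) is a form of Skorokhod's embedding~\cite{Hall}, and we include the proof by random intervals due to Breiman and Hall; see \cite[Section~3.4]{Obloj}.

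\begin{lemma}\label{le:stopping}
\begin{enumerate}
\item[(a)] We have $E_x[h(X_\tau)]\le h(x)$ for all $x\ge0$ and all stopping times~$\tau$. In particular, $\int h\,dF\le1$ for $F\in\cF$.
\item[(b)] Let $0\le a<b<h(\infty)$ and start $h(X)$ at $w\in[a,b]$. Its exit time from $(a,b)$ is finite, and its law at that time is $\frac{b-w}{b-a}\delta_a+\frac{w-a}{b-a}\delta_b$.
\item[(c)] Every distribution $F$ on $\R_+$ with $\int h\,dF=1$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mu h'+\frac12\sigma^2h''=0$, the process $h(X)$ is a nonnegative continuous local martingale, hence a supermartingale. This gives~(a). A Brownian motion with drift leaves any bounded interval in finite time, and up to that time $h(X)$ is a bounded martingale. This gives~(b).

For~(c), let $\nu$ be the image of $F$ under~$h$. As $\nu$ has mean~$1$, we can set $m=\int(1-a)^+\nu(da)=\int(b-1)^+\nu(db)$. If $m=0$, stop at once. Otherwise define the measure $\pi(da,db)=m^{-1}(b-a)1_{\{a\le1<b\}}\nu(da)\nu(db)$. Then
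\[
  \int\Big(\frac{b-1}{b-a}\,\delta_a+\frac{1-a}{b-a}\,\delta_b\Big)\pi(da,db)
  =\nu|_{[0,1]}+\nu|_{(1,\infty)}=\nu,
\]
which also shows that $\pi$ has mass one. Draw $(a,b)$ from~$\pi$ independently of~$W$ and stop when $h(X)$ exits $(a,b)$. By~(b), the stopped value of $h(X)$ has law~$\nu$.
\end{proof}

To state the theorem, let $g^{-1}(z)=\inf\{y\in[0,1]:g(y)>z\}$ for $R(1)\le z<R(0)$, let $g^{-1}(R(0))=1$, and put
\[
  \bar\mu_\infty=\frac{\sigma^2}{2x_0}\log\frac{R(0)-R(1)}{R(0)-\bar R}>0.
\]
Rearranging the formula for $h(\infty)$ shows that
\begin{equation}\label{eq:drift}
  \mu<\bar\mu_\infty\quad\Longleftrightarrow\quad \frac{R(0)-R(1)}{\bar R-R(1)}<h(\infty).
\end{equation}

\begin{theorem}[{Nutz and Zhang \cite[Theorem~2.2]{NZ}}]\label{th:main}
Let $R$ be a reward function and $\mu<\bar\mu_\infty$. The contest has exactly one equilibrium~$F^*$. Its value function and cdf are
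\[
  u^*(x)=\big[R(1)+(\bar R-R(1))h(x)\big]\wedge R(0),\qquad F^*(x)=g^{-1}(u^*(x)),\qquad x\ge0.
\]
The support of $F^*$ is compact, with convex hull $[0,\bar x]$ for $\bar x=h^{-1}\big(\frac{R(0)-R(1)}{\bar R-R(1)}\big)$. The atoms of $F^*$ correspond bijectively to the maximal intervals of positive length on which $R$ is constant.
\end{theorem}

\begin{remark}
In~\cite{NZ} the interval $[0,\bar x]$ is itself called the support. This is to be read as above, since a cut-off reward has a two-point equilibrium \cite[Proposition~3.5]{NZ}. The proof will show that the topological support is all of $[0,\bar x]$ exactly when $R$ is continuous.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}

Replacing $R$ by $(R-R(1))/(\bar R-R(1))$ applies one increasing affine map to all payoffs and leaves the equilibria unchanged. We may therefore assume that
\begin{equation}\label{eq:norm}
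  g(0)=0,\qquad \int_0^1g(y)\,dy=1.
\end{equation}
The asserted value function is then $h\wedge g(1)$. By~\eqref{eq:drift}, the condition on the drift reads $g(1)<h(\infty)$, and $\bar x=h^{-1}(g(1))$.

Let $F$ be any distribution on $\R_+$ and $Q(y)=\inf\{x\ge0:F(x)\ge y\}$, $0<y<1$, its quantile function. Recall that $Q$ is left-continuous, that $Q(U)$ has law~$F$, and that $F(Q(y)-)\le y\le F(Q(y))$. We need two properties of the payoff:
\begin{equation}\label{eq:payoff}
  g(F(x-))\le\xi^F(x)\le g(F(x)),\qquad \int\xi^F\,dF=1.
\end{equation}
The first holds because $g$ is increasing, and it shows that $\xi^F$ is increasing and nonnegative. The second says that the population receives the whole budget. Indeed, $\xi^F(Q(y))=g(y)$ unless $Q(y)$ is an atom of~$F$. For each atom~$x$, the set $\{Q=x\}$ is an interval with endpoints $F(x-)$ and $F(x)$, on which $\xi^F\circ Q$ equals the average of~$g$. Hence $\int_0^1\xi^F(Q(y))\,dy=\int_0^1g(y)\,dy=1$.

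\subsection{Verifying the Equilibrium}

\begin{proof}[Proof of Theorem~\ref{th:main}: existence and formulas]
As $0\le g\le g(1)<h(\infty)$, we can define
\[
  F^*=\text{the law of }h^{-1}(g(U)).
\]
It is feasible by Lemma~\ref{le:stopping}(c), since $E[g(U)]=1$. For $x\ge0$, left-continuity of $g$ shows that $\{y:g(y)\le h(x)\}$ is a closed interval starting at~$0$. Its length is $F^*(x)$, so the interval is $[0,F^*(x)]$. This yields both the formula $F^*(x)=g^{-1}(h(x)\wedge g(1))$ and the bound
\[
  \xi^{F^*}(x)\le g(F^*(x))\le h(x)\wedge g(1).
\]
By Lemma~\ref{le:stopping}(a), we deduce $E_x[\xi^{F^*}(X_\tau)]\le h(x)\wedge g(1)$ for all $x$ and~$\tau$. In particular, no strategy earns more than~$1$ from~$x_0$. Since $F^*$ earns~$1$ by~\eqref{eq:payoff}, it is an equilibrium.

For the matching lower bound on the value function, let $z>x\vee\bar x$, so that $\xi^{F^*}(z)=g(1)$. Starting from~$x$, the exit time of $X$ from $(0,z)$ earns at least $g(1)h(x)/h(z)$. This tends to $h(x)\wedge g(1)$ as $z\downarrow x\vee\bar x$.

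By left-continuity, the support of the law of $g(U)$ is the closure of $g((0,1))$. Its smallest and largest points are $g(0+)=0$ and $g(1-)=g(1)$, and it is an interval exactly when $g$ has no jump. Applying $h^{-1}$ gives the claims about the support. Finally, the mass of $F^*$ at~$x$ is the length of the interval $\{g=h(x)\}$, which gives the claim about atoms.
\end{proof}

\subsection{Identifying the Quantile Function}

The following lemma uses only that $g$ is increasing and satisfies~\eqref{eq:norm}. The drift is arbitrary.

\begin{lemma}\label{le:key}
Let $F$ be an equilibrium with quantile function~$Q$. There is $c\in[0,1]$ such that
\begin{equation}\label{eq:key}
  g(y)\le1-c+c\,h(Q(y))\quad\text{for all }y\in(0,1),
\end{equation}
and equality holds for almost every~$y$.
\end{lemma}

\begin{proof}
Write $f=\xi^F\circ h^{-1}$, a nonnegative increasing function on $[0,h(\infty))$. By~\eqref{eq:payoff}, no strategy earns more than~$1$ against~$F$. Stopping at once gives $f(1)\le1$. For $0\le a<1<b<h(\infty)$, stopping when $h(X)$ exits $(a,b)$ gives
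\[
  \frac{b-1}{b-a}f(a)+\frac{1-a}{b-a}f(b)\le1,
  \quad\text{that is,}\quad
  \frac{f(b)-1}{b-1}\le\frac{1-f(a)}{1-a}.
\]
Let $c$ be the infimum of the last quotient over $a\in[0,1)$. Then $c\ge0$ as $f(a)\le f(1)\le1$, and $c\le1$ by taking $a=0$. The choice of~$c$ ensures that $f(w)\le1-c+cw$ for all $w\in[0,h(\infty))$.

If $x>Q(y)$, then $F(x-)\ge y$ and therefore
\[
  g(y)\le\xi^F(x)\le1-c+c\,h(x).
\]
Letting $x\downarrow Q(y)$ proves~\eqref{eq:key}. The left side of~\eqref{eq:key} integrates to~$1$. The right side integrates to $1-c+c\int h\,dF$, which is at most~$1$ by Lemma~\ref{le:stopping}(a). Hence the two sides agree almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}: uniqueness]
Let $F$ be an equilibrium. Lemma~\ref{le:key} gives $g=1-c+c\,h(Q)\ge1-c$ almost everywhere. Since $g(0+)=0$, we must have $c=1$. Thus $Q(U)=h^{-1}(g(U))$ a.s., which means that $F=F^*$.
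\end{proof}

\section{General Rewards and Drifts}\label{se:general}

This section is not needed for Theorem~\ref{th:main}. It shows what becomes of the equilibrium when the hypotheses are relaxed. We keep the definitions of Section~\ref{se:model}, but now $R:[0,1]\to\R_+$ is any decreasing function that is not almost everywhere constant; that is, $R(0+)>R(1-)$. Then $R(1-)<\bar R$, and for $\beta\in[R(1),R(1-)]$ we set
\[
  q_\beta(y)=\frac{g(y)-\beta}{\bar R-\beta}\ge0,\qquad 0<y<1.
\]
We call such a number $\beta$ \emph{admissible} if $q_\beta(y)<h(\infty)$ for all $y\in(0,1)$. In that case, $F_\beta$ denotes the law of $h^{-1}(q_\beta(U))$.

\begin{theorem}\label{th:general}
Let $\mu\in\R$ and let $R:[0,1]\to\R_+$ be decreasing with $R(0+)>R(1-)$.
\begin{enumerate}
\item[(i)] If $R$ fails to be right-continuous at some point of $(0,1)$, there is no equilibrium.
\item[(ii)] If $R$ is right-continuous on $[0,1)$, then $\beta\mapsto F_\beta$ is a bijection from the admissible numbers onto the equilibria.
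\end{enumerate}
\end{theorem}

\begin{proof}
We again assume~\eqref{eq:norm}, so that $\beta$ ranges over $[0,g(0+)]$ and $g(0+)<1$. Let $F$ be an equilibrium, take $c$ from Lemma~\ref{le:key} and put $\beta=1-c$. Since $g=\beta+(1-\beta)h(Q)$ almost everywhere, we have $0\le\beta\le g(0+)$. As $Q$ is left-continuous, the same identity and~\eqref{eq:key} give
\[
  g(y)\le\beta+(1-\beta)h(Q(y))=g(y-)\le g(y),\qquad 0<y<1.
\]
Hence $g$ is left-continuous on $(0,1)$, which proves~(i). Moreover $q_\beta=h(Q)$ on $(0,1)$, so that $\beta$ is admissible and $F=F_\beta$.

Conversely, let $R$ be right-continuous and $\beta$ admissible. As $E[q_\beta(U)]=1$, the distribution $F_\beta$ is feasible. The set $\{y\in[0,1]:g(y)\le\beta+(1-\beta)h(x)\}$ is the closed interval $[0,F_\beta(x)]$, whence $\xi^{F_\beta}\le\beta+(1-\beta)h$. By Lemma~\ref{le:stopping}(a), no strategy earns more than~$1$ against~$F_\beta$, so $F_\beta$ is an equilibrium by~\eqref{eq:payoff}. Finally, $q_\beta-1=(g-1)/(1-\beta)$ and $g$ is not almost everywhere equal to~$1$. Distinct values of~$\beta$ therefore give distinct quantile functions.
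\end{proof}

\begin{remark}
When $R(1-)>R(1)$, the equilibria $F_\beta$ were constructed under a condition on the drift in \cite[Remark~2.4]{NZ}. Part~(ii) shows that every equilibrium has this form. Part~(i) extends \cite[Remark~3.4]{NZ}, which treats jumps adjacent to flat pieces of the reward.
\end{remark}

\begin{remark}
For a reward function in the sense of Section~\ref{se:model}, the only candidate is $\beta=R(1)$, so there is at most one equilibrium at any drift. Under~\eqref{eq:norm}, admissibility means that $g(y)<h(\infty)$ for all $y<1$. If $\mu>\bar\mu_\infty$, then $h(\infty)<g(1)=g(1-)$ and there is no equilibrium. If $\mu=\bar\mu_\infty$, then $h(\infty)=g(1)$. In this case an equilibrium exists if and only if $R(r)<R(0)$ for all $r>0$, and its support is then unbounded.
\end{remark}

\end{document}
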